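\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\def\R{\mathbb{R}}
\def\ux{\underline{x}}
\def\ox{\overline{x}}

\begin{document}

\title{A short proof of the tropical double description of a linear layer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Goubault, Palumby, Putot, Rustenholz and Sankaranarayanan showed that the tightest zone containing the graph of an affine map from $\R^m$ to $\R^n$, over a box, is a tropical polyhedron with $m+n+1$ explicit inequalities and $m+n+1$ explicit extreme points. Their analysis of ReLU neural networks rests on this result. We give a self-contained proof of about one page. The generators are written as minima over the inputs, which makes it unnecessary to check them against the constraints. One symmetric identity evaluates these minima. The rows of the resulting matrix are the extreme points, and its columns are the inequalities.
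\end{abstract}

\section{Introduction and related work}

To bound the outputs of a neural network by abstract interpretation, one propagates a set of inputs through affine maps and activation functions. Tropical polyhedra \cite{AGG} suit ReLU networks because $t\mapsto\max(0,t)$ is affine in the max-plus algebra. Only the ordinary affine maps then have to be approximated.

The main result of Goubault et al.\ \cite[Theorems 1 and 2]{GPPRS} supplies this approximation. It takes the tightest zone \cite{Mine} around the graph of an affine map, and describes it both by tropical inequalities and by tropical extreme points. We reprove this result in full, with the optimality of the zone, the explicit constants and the extremality of the points.

\begin{example}[Running example]
\label{ex:running}
As in \cite{GPPRS}, take $y_1=x_1-x_2-1$ and $y_2=x_1+x_2+1$ on $[-1,1]^2$. The maximum of $y_2$ is $3$. Adding the slack $3-y_2$ to every coordinate of $(x_1,x_2,y_1,y_2)$ gives
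\[(2-x_2,\ 2-x_1,\ 1-2x_2,\ 3).\]
Minimizing each entry separately gives $(1,1,-1,3)$, which is one of the five extreme points. The other four come from the slacks of $x_1$, $x_2$, $y_1$ and of the constant $0$.

Now consider a difference constraint that holds on the graph, such as $y_1\le y_2$. It survives adding the same quantity to both sides, taking minima, and taking maxima. So it holds on the whole tropical convex hull of the five points, and we know this without computing any of them.
\end{example}

\paragraph{Contributions.}
After the definitions, the proof has two steps.
\begin{itemize}
\item Section~\ref{sec:image} describes the best zone around the image of any continuous map on a compact set. Optimality and both tropical descriptions come from one cycle of three implications.
\item Section~\ref{sec:linear} evaluates the generators for an affine map, and so recovers the formulas of \cite{GPPRS}. The same evaluation covers octagons and all centrally symmetric compact input sets.
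\end{itemize}
Appendices~\ref{app:image} to~\ref{app:main} contain the entire proof. They use no outside result.

\paragraph{Related work.}
The proof in \cite{GPPRS} first computes the zone, bounding $y_i-x_j$ from above and from below in each of three ranges of the weight. It then derives nine auxiliary estimates, several by splitting sums according to the signs and order of two rows of weights. These serve to test three families of points against three families of inequalities. A decomposition formula and a cited extremality criterion finish the argument.

A shorter route can be assembled from the literature, since a bounded zone given by a closed difference bound matrix has known generators. Forms of this fact appear in Develin and Sturmfels \cite{DS}, Sergeev \cite{Sergeev}, Joswig and Kulas \cite[Theorem 7]{JoKu}, and \cite[Proposition 1]{GPPRS} itself. This is the simplest earlier route that we know. Written out, it consists of
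(i)~computing the upper and lower bounds in the matrix,
(ii)~showing that they satisfy the triangle inequality,
(iii)~deducing that the generators lie in the zone,
(iv)~showing that zones are tropically convex,
(v)~decomposing a point of the zone, and
(vi)~proving extremality.
We replace (ii), (iii) and (iv) by the single formula~(\ref{eq:maxmin}), and the separate optimizations in (i) by the identity~(\ref{eq:G}). These two replacements are our simplification. Step (v) is the usual one. For (vi) we write out the easy direction of the principle that extreme points are minimal elements \cite{BSS,GK}.

The content of Proposition~\ref{prop:image} is thus essentially known. Up to normalization, its points are the corners of \cite{JoKu} and the columns of the dominator matrix of Johnson and Kambites \cite[Section 2]{JK}. The latter is the closest earlier treatment. It also defines the points as infima, and uses separate lemmas on domination and on the convexity of min-plus hulls. The two properties of max-min expressions that we use, monotonicity and commutation with constants, are a classical pair \cite{CT}. The quantity $G$ in~(\ref{eq:G}) is twice a Gromov product \cite{Gromov}. The link between finite metrics and tropical polytopes is studied in \cite{JKmetric}.

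\section{Preliminaries and notations}

Every point $z\in\R^N$ is given an extra coordinate $z_0=0$. The indices $k,l,p,q$ range over $\{0,\dots,N\}$. Maxima of vectors and inequalities between vectors are taken coordinatewise.

\subsection{Zones}

A \emph{zone} is a subset of $\R^N$ defined by finitely many constraints $z_p\le z_q+c$ with $c\in\R$. Bounds on a single variable are the cases $p=0$ or $q=0$. The \emph{best zone abstraction} of a set is the smallest zone containing it.

\subsection{Tropical polyhedra}

The \emph{tropical convex hull} of $V^0,\dots,V^N\in\R^N$ is the set of points $z$ for which there are $\lambda_k\in\R\cup\{-\infty\}$ with
\[z_l=\max_k\,(\lambda_k+V^k_l)\qquad\text{for all } l.\]
The equation for $l=0$ is the usual normalization $\max_k\lambda_k=0$. A point $V$ of the hull is \emph{extreme} if $V=\max(\lambda+P,\mu+Q)$, with $P,Q$ in the hull and $\max(\lambda,\mu)=0$, forces $V=P$ or $V=Q$.

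A description by generators is called \emph{internal}. A description by tropical inequalities, which compare maxima of terms $z_k+c$, is called \emph{external}.

\subsection{From images of maps to tropical polyhedra}
\label{sec:image}

Let $K$ be a non-empty compact set and let $\varphi=(\varphi_1,\dots,\varphi_N):K\to\R^N$ be continuous. Put $\varphi_0=0$ and
\begin{equation}
\label{eq:V}
u_k=\max_K\varphi_k,\qquad V^k_l=\min_K\,(\varphi_l+u_k-\varphi_k).
\end{equation}
Then $V^k_0=0$, so each $V^k$ is a point of $\R^N$, and $V^k_k=u_k$.

\begin{proposition}[Double description of the best zone]
\label{prop:image}
For $z\in\R^N$, the following are equivalent:
\begin{enumerate}
\item[(a)] $z$ belongs to every zone containing $\varphi(K)$;
\item[(b)] $z_k-u_k+V^k_l\le z_l$ for all $k,l$;
\item[(c)] $z$ belongs to the tropical convex hull of $V^0,\dots,V^N$.
\end{enumerate}
These points $z$ form the best zone abstraction of $\varphi(K)$, and every $V^k$ is extreme in it.
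\end{proposition}

See Appendix~\ref{app:image} for the proof.

\section{Abstraction of linear maps}
\label{sec:linear}

\subsection{Zone-based abstraction}

Let $f(x)=Wx+b$, with $W=(w_{i,j})$ a real $n\times m$ matrix, and let $K=\prod_{j=1}^m[\ux_j,\ox_j]$, with $\ux_j\le\ox_j$. The indices $j,j'$ range over the inputs and $i,i'$ over the outputs. The graph of $f$ over $K$ is $\varphi(K)$ for
\[\varphi=(x_1,\dots,x_m,f_1,\dots,f_n),\qquad N=m+n.\]
We write $\mathcal H_f$ for its best zone abstraction. For an affine function $\psi(x)=\sum_ja_jx_j+\beta$, set $\|\psi\|=\frac12\sum_j|a_j|(\ox_j-\ux_j)$.

\begin{proposition}[Generators for an affine map]
\label{prop:affine}
When the $\varphi_k$ are affine, $V^k_l=\min_K\varphi_l+G(\varphi_k,\varphi_l)$, where $G$ is the symmetric function
\begin{equation}
\label{eq:G}
G(\chi,\psi)=\|\chi\|+\|\psi\|-\|\chi-\psi\|.
\end{equation}
\end{proposition}

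See Appendix~\ref{app:affine} for the proof. We now state the main result, with the constants of \cite{GPPRS}:
\begin{gather*}
m_i=\min_Kf_i,\qquad M_i=\max_Kf_i,\qquad \Delta_{i,i'}=\max_K\,(f_i-f_{i'}),\\
\delta_{i,j}=(\ox_j-\ux_j)\min(1,\max(0,w_{i,j})),\\
d_{i,i'}=\Delta_{i,i'}+m_{i'},\qquad c_{i,i'}=M_i-\Delta_{i,i'}.
\end{gather*}
The first three appear there in expanded form, using $\max_K\psi=\beta+\sum_{a_j<0}a_j\ux_j+\sum_{a_j>0}a_j\ox_j$ and its analogue for minima.

\begin{theorem}[External description \cite{GPPRS}]
\label{thm:ext}
$\mathcal H_f$ is the set of $(x,y)$ satisfying the following $m+n+1$ inequalities:
\begin{align}
\max\Big(\max_j(x_j-\ox_j),\ \max_i(y_i-M_i)\Big)&\le0,\label{eq:E1}\\
\max\Big(0,\ \max_i(y_i-M_i+\delta_{i,j'})\Big)&\le x_{j'}-\ux_{j'}\quad\forall j',\label{eq:E2}\\
\max\Big(0,\ \max_j(x_j-\ox_j+\delta_{i',j}),\ \max_i(y_i-d_{i,i'})\Big)&\le y_{i'}-m_{i'}\quad\forall i'.\label{eq:E3}
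\end{align}
\end{theorem}

\begin{theorem}[Internal description \cite{GPPRS}]
\label{thm:int}
$\mathcal H_f$ is the tropical convex hull of the following $m+n+1$ points, all of which are extreme:
\begin{align*}
A&=(\ux_1,\dots,\ux_m,\ m_1,\dots,m_n),\\
B_j&=(\ux_1,\dots,\ux_{j-1},\ox_j,\ux_{j+1},\dots,\ux_m,\ m_1+\delta_{1,j},\dots,m_n+\delta_{n,j}),\\
C_i&=(\ux_1+\delta_{i,1},\dots,\ux_m+\delta_{i,m},\ c_{i,1},\dots,c_{i,n}),\qquad\text{where } c_{i,i}=M_i.
\end{align*}
\end{theorem}

Both theorems are proved in Appendix~\ref{app:main}. Splitting the maxima in Theorem~\ref{thm:ext} gives exactly the list of constraints in \cite[Proposition 3]{GPPRS}, so that proposition is reproved as well.\footnote{The statement of Theorem 1 in \cite{GPPRS} has two misprints in~(\ref{eq:E3}): the indices of $d$ are transposed, and the inputs are numbered up to $n$. We give the form used in its proofs and examples. The transposed form would impose $y_2-y_1\le2$ in Example~\ref{ex:running}, which fails at $x_2=1$.} The points of Theorem~\ref{thm:int} are counted with repetition. For instance, $B_1=C_1$ when $f(x)=x$.

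\begin{example}[Running example]
In Example~\ref{ex:running}, $\|\cdot\|$ is the $\ell_1$ norm of the linear part. The linear parts of $x_1,x_2,y_1,y_2$ are $(1,0)$, $(0,1)$, $(1,-1)$, $(1,1)$. Adding the rows of $G$ to the vector of minima $A=(-1,-1,-3,-1)$ gives the other extreme points:
\[
G=\begin{pmatrix}2&0&2&2\\0&2&0&2\\2&0&4&2\\2&2&2&4\end{pmatrix},\qquad
\begin{array}{l}
B_1=(1,-1,-1,1),\\ B_2=(-1,1,-3,1),\\ C_1=(1,-1,1,1),\\ C_2=(1,1,-1,3).
\end{array}
\]
Adding the third column of $G$ to $(x_1-1,\,x_2-1,\,y_1-1,\,y_2-3)$ gives the terms of inequality~(\ref{eq:E3}) for $y_1$:
\[\max(0,\ x_1+1,\ x_2-1,\ y_1+3,\ y_2-1)\le y_1+3.\]
\end{example}

\subsection{Octagons and other input sets}

Octagons allow constraints $\pm z_p\pm z_q\le c$, which are the zone constraints on $(z,-z)$. Applying Proposition~\ref{prop:image} to $\varphi=(x,f,-x,-f)$ shows that $z$ lies in the tightest octagon around the graph if and only if $(z,-z)$ lies in the tropical convex hull of $2(m+n)+1$ points. Proposition~\ref{prop:affine} gives their coordinates. Compare \cite[Propositions 4 and 5]{GPPRS}, where a second case analysis is carried out.

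The proof of Proposition~\ref{prop:affine} uses only that the extreme values of an affine function $\psi$ on $K$ are $\psi(o)\pm\|\psi\|$, for a fixed point $o$. It therefore applies to every non-empty compact $K$ that is symmetric about $o$, with $\|\psi\|=\max_K\psi-\psi(o)$. For a Euclidean ball of radius $\varepsilon$, one takes $\|\psi\|=\varepsilon(\sum_ja_j^2)^{1/2}$.

\section{Conclusion}

The internal and external descriptions of a linear layer are the rows and the columns of the matrix~(\ref{eq:V}). Their equivalence, the optimality of the zone and the extremality of the generators all hold for an arbitrary continuous map. The weights matter only when the entries are evaluated. The symmetry of~(\ref{eq:G}) then explains why the same numbers $\delta_{i,j}$ occur in both $B_j$ and $C_i$.

\begin{thebibliography}{99}

\bibitem{AGG}
X.~Allamigeon, S.~Gaubert, and E.~Goubault.
Inferring min and max invariants using max-plus polyhedra.
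In \emph{SAS 2008}, LNCS 5079, pages 189--204, 2008.

\bibitem{BSS}
P.~Butkovi\v{c}, H.~Schneider, and S.~Sergeev.
Generators, extremals and bases of max cones.
\emph{Linear Algebra Appl.}, 421:394--406, 2007.

\bibitem{CT}
M.~G. Crandall and L.~Tartar.
Some relations between nonexpansive and order preserving mappings.
\emph{Proc. Amer. Math. Soc.}, 78:385--390, 1980.

\bibitem{DS}
M.~Develin and B.~Sturmfels.
Tropical convexity.
\emph{Doc. Math.}, 9:1--27, 2004.

\bibitem{GK}
S.~Gaubert and R.~D. Katz.
The Minkowski theorem for max-plus convex sets.
\emph{Linear Algebra Appl.}, 421:356--369, 2007.

\bibitem{GPPRS}
E.~Goubault, S.~Palumby, S.~Putot, L.~Rustenholz, and S.~Sankaranarayanan.
Static analysis of ReLU neural networks with tropical polyhedra.
In \emph{SAS 2021}, LNCS 12913, pages 166--190, 2021.
Statements and proofs are cited from arXiv:2108.00893.

\bibitem{Gromov}
M.~Gromov.
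Hyperbolic groups.
In \emph{Essays in Group Theory}, pages 75--263. Springer, 1987.

\bibitem{JKmetric}
M.~Johnson and M.~Kambites.
Idempotent tropical matrices and finite metric spaces.
\emph{Adv. Geom.}, 14:253--276, 2014.

\bibitem{JK}
M.~Johnson and M.~Kambites.
Convexity of tropical polytopes.
\emph{Linear Algebra Appl.}, 485:531--544, 2015. arXiv:1411.1630.

\bibitem{JoKu}
M.~Joswig and K.~Kulas.
Tropical and ordinary convexity combined.
\emph{Adv. Geom.}, 10:333--352, 2010. arXiv:0801.4835.

\bibitem{Mine}
A.~Min\'e.
A new numerical abstract domain based on difference-bound matrices.
In \emph{PADO II}, LNCS 2053, pages 155--172, 2001.

\bibitem{Sergeev}
S.~Sergeev.
Max-plus definite matrix closures and their eigenspaces.
\emph{Linear Algebra Appl.}, 421:182--201, 2007.

\end{thebibliography}

\appendix

\section{Proof of Proposition \ref{prop:image}}
\label{app:image}

\begin{proof}
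(a)$\Rightarrow$(b). Condition (b) reads $z_l-z_k\ge\min_K(\varphi_l-\varphi_k)$. It therefore defines a zone $H$ containing $\varphi(K)$.

(b)$\Rightarrow$(c). Put $\lambda_k=z_k-u_k$. Since (b) is an equality for $k=l$, we have $z_l=\max_k(\lambda_k+V^k_l)$ for all $l$, including $l=0$.

(c)$\Rightarrow$(a). By~(\ref{eq:V}), a point of the hull satisfies, for all $l$,
\begin{equation}
\label{eq:maxmin}
z_l=\max_k\,\min_{x\in K}\,\big(\varphi_l(x)+\lambda_k+u_k-\varphi_k(x)\big).
\end{equation}
The index $l$ occurs on the right only in $\varphi_l$. Minima and maxima are monotone and commute with adding a constant, so $\varphi_p\le\varphi_q+c$ on $K$ implies $z_p\le z_q+c$. This proves (a), and shows that $H$ is the smallest zone containing $\varphi(K)$.

For extremality, let $V^k=\max(\lambda+P,\mu+Q)$ with $P,Q\in H$ and $\max(\lambda,\mu)=0$. One of the two terms attains the maximum in coordinate $k$, say $\lambda+P_k=u_k$. As $\lambda\le0$, and $P_k\le u_k$ by (b) with $l=0$, we get $\lambda=0$ and $P_k=u_k$. The first equality gives $P\le V^k$. The second, inserted in (b), gives $V^k\le P$.
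\qed
\end{proof}

\section{Proof of Proposition \ref{prop:affine}}
\label{app:affine}

\begin{proof}
Let $o$ be the centre of $K$. Optimizing each variable separately, an affine function $\psi$ has extreme values $\psi(o)\pm\|\psi\|$ on $K$. Hence
\[V^k_l=\max_K\varphi_k+\min_K(\varphi_l-\varphi_k)=\varphi_l(o)+\|\varphi_k\|-\|\varphi_l-\varphi_k\|,\]
and $\varphi_l(o)=\min_K\varphi_l+\|\varphi_l\|$.
\qed
\end{proof}

\section{Proof of Theorems \ref{thm:ext} and \ref{thm:int}}
\label{app:main}

\begin{proof}
Let $\psi$ be affine with coefficients $a_1,\dots,a_m$. We have $G(0,\psi)=0$. In $G(x_j,\psi)$ all variables other than $x_j$ cancel, leaving
\[G(x_j,\psi)=(\ox_j-\ux_j)\,\frac{1+|a_j|-|1-a_j|}{2}=(\ox_j-\ux_j)\min(1,\max(0,a_j)).\]
Since $G$ is symmetric, Proposition~\ref{prop:affine} now gives every entry $V^k_l$ in the table below except the bottom right one, which is~(\ref{eq:V}) itself.
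\[
\renewcommand{\arraystretch}{1.3}
\setlength{\arraycolsep}{5pt}
\begin{array}{c|c||c|c|c}
\varphi_k & z_k-u_k & \varphi_l=0 & \varphi_l=x_{j'} & \varphi_l=f_{i'}\\ \hline
0 & 0 & 0 & \ux_{j'} & m_{i'}\\
x_j & x_j-\ox_j & 0 & \ox_{j'}\text{ if }j=j',\text{ else }\ux_{j'} & m_{i'}+\delta_{i',j}\\
f_i & y_i-M_i & 0 & \ux_{j'}+\delta_{i,j'} & M_i-\Delta_{i,i'}
\end{array}
\]
To the right of the double line, the rows are $A$, $B_j$ and $C_i$. Theorem~\ref{thm:int} follows from Proposition~\ref{prop:image}.

By the same proposition, $\mathcal H_f$ is defined by one inequality $\max_k(z_k-u_k+V^k_l)\le z_l$ for each column $l$. The column of $0$ gives~(\ref{eq:E1}). The column of $f_{i'}$ gives~(\ref{eq:E3}), after subtracting $m_{i'}$. The column of $x_{j'}$ gives~(\ref{eq:E2}), after subtracting $\ux_{j'}$ and dropping the terms from the middle row. These terms are redundant: the one with $j=j'$ equals the right-hand side, and the others equal $x_j-\ox_j$, which is at most $0$ by~(\ref{eq:E1}). This proves Theorem~\ref{thm:ext}.
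\qed
\end{proof}

\end{document}
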